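# A polynomial signal threshold for safely removing variance inflation with multiple treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the variance inflation caused by instruments can be removed without paying for omitted confounders. The setting is a full-rank Gaussian linear model with known variance, $T$ treatments, $J$ covariates and a joint quadratic loss. An estimator is *safe* if its risk never exceeds that of least squares on all covariates. Suppose that at most $k$ covariates affect the outcome, each by at least $b\ge C\sqrt{\log 2J}$ standard errors, and that the others at least double the variance of every treatment contrast. For fixed $T\ge3$, a safe estimator can remove a constant fraction of this inflation in every design if and only if $b$ is at least of order $k^{2/(T-2)}$. Identifying the confounders only needs $b$ of order $\sqrt{\log J}$. We also bound the attainable gain when a worst-case loss $\varepsilon\le1$ is tolerated, and the bounds match up to constants when the inflation is at least logarithmic. The main tool is the optimal order of risk reduction for minimax shrinkage towards any finite separated set of points.

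## 1. Introduction

We consider the estimation of several treatment effects when it is not known which covariates should be adjusted for. The outcome follows

$$y=D\alpha+X\beta+e,\qquad e\sim N(0,\phi I_n),\tag{1.1}$$

where $D$ contains $T$ treatments and $X$ contains $J$ covariates. A covariate associated with the treatments is a *confounder* if $\beta_j\ne0$, and an *instrument* otherwise. Dropping confounders causes bias, whereas keeping instruments inflates the variance.

Double selection (Belloni et al., 2014) and Bayesian adjustment for confounding (Wang et al., 2012) mainly guard against the bias. Papaspiliopoulos, Rossell and Torrens-Dinarès (2021), henceforth PRT, seek a compromise. Their confounder importance learning (CIL) sets prior inclusion probabilities by empirical Bayes. For fixed $J$ and effects bounded away from zero, they prove that it learns the amount of confounding. In their simulations with up to five treatments, its error is close to that of the oracle ordinary least squares (OLS) estimator, which knows the support of $\beta$.

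We ask how far such a compromise can be improved. Ideally, a method would remove much of the inflation whenever the confounders are clearly visible, and would never do worse than OLS on all covariates. We call the second property *safety*. With one or two treatments a safe estimator gains nothing, by classical admissibility. With three or more, the Stein effect leaves room for improvement.

Our main contribution is to find when that room can be used. We assume known $\phi$, a full-rank design, and instruments that at least double the variance of every treatment contrast. Let there be at most $k$ non-zero $\beta_j$, each at least $b$ standard errors from zero. Thresholding recovers them once $b\ge C\sqrt{\log 2J}$. In that range, and for fixed $T\ge3$, a safe estimator can remove a constant fraction of the inflation in every design exactly when

$$b\gtrsim k^{2/(T-2)}.\tag{1.2}$$

The lower bound covers all estimators, and hence any refinement of CIL. In an orthogonal version of PRT's multiple treatment design, with non-zero $|\beta_j|\ge1$, it requires $n\gtrsim J^4$ for three treatments and $n\gtrsim J^2$ for four. We also give the trade-off when safety is relaxed. For $T\ge3$, a relative worst-case loss of order $b^{-T}$ is what it takes to lift the restriction (1.2).

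Related literature starts with Hodges and Lehmann (1952) and Bickel (1983, 1984), who trade worst-case risk against risk under one restricted model. Armstrong et al. (2024) compute optimal compromises for a scalar estimand. Leeb and Pötscher (2008) show that estimators which consistently set null coefficients to zero have unbounded scaled worst-case risk. Green and Strawderman (1991) and Hansen (2016) obtain safe gains by shrinking towards one alternative estimator.

The work closest to ours is George (1986), who builds minimax estimators that shrink towards several targets. Bhagwat et al. (2026) give proper Bayes versions. To our knowledge, earlier work does not determine the gain that can be guaranteed at all targets at once. We find its order for any finite separated set of points. We also show that the superharmonic argument used by George (1986) cannot attain this order when the targets are crowded.

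Section 2 sets up the problem and defines a crowding coefficient. Section 3 constructs the estimator, Section 4 states the main theorems, and Section 5 gives examples. Proofs are in the supplementary material.

## 2. Framework

Unless stated otherwise, $c,C>0$ and the constants in $\asymp$ and $\gtrsim$ depend only on $T$. We write $\varphi_t$ for the $N(0,tI_T)$ density. A set is *$d$-separated* if distinct points are at distance at least $d$.

### 2.1. Model

The design $(D,X)$ is fixed and has full column rank, and $\phi$ is known. Let $\hat\alpha$ be the full-model OLS estimator, $A^{-1}$ its covariance, and $s_j$ the full-model standard error of $\hat\beta_j$. Set

$$a=A^{1/2}\alpha,\quad \mu_j=\beta_j/s_j,\quad Y=A^{1/2}\hat\alpha,\quad Z_j=[(X^\top X)^{-1}X^\top y]_j/s_j .$$

Then $Y$, $Z$ and the residual vector are independent, and

$$Y\sim N(a,I_T),\qquad Z\sim N(Wa+\mu,\Sigma).$$

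The matrices $W$ and $\Sigma$ are known. Row $w_j^\top$ of $W$ contains the rescaled coefficients of covariate $j$ in the regressions of the treatments on $X$. We call $j$ a *parent* if $w_j\neq0$. Since $\hat\beta_j/s_j=Z_j-w_j^\top Y$, we have

$$\Sigma_{jj}+|w_j|^2=1.\tag{2.1}$$

For $S\subset\{1,\dots,J\}$, define

$$M_S=W_{S^c}^\top(\Sigma_{S^cS^c})^{-1}W_{S^c},\qquad \tilde a_S=M_S^{-1}W_{S^c}^\top(\Sigma_{S^cS^c})^{-1}Z_{S^c},$$

the latter when $M_S$ is invertible. If $S$ is the support of $\mu$, then $\tilde a_S\sim N(a,M_S^{-1})$, and oracle OLS has covariance $(I+M_S)^{-1}$. Thus $I+M_S$ is the matrix of variance inflation factors.

Our running example is the *block design*. The covariates are split into groups $G_1,\dots,G_T$, whose sizes differ by at most one, and

$$D_t=\rho\sum_{j\in G_t}X_j+E_t,\qquad \rho\ge1,\quad\phi=1.$$

The vectors $X_j$ and $E_t$ are mutually orthogonal with squared length $n$. Then $s_j^2=(1+\rho^2)/n$ and $M_S=\rho^2\,\mathrm{diag}(|G_t\setminus S|)$. For $j\in G_t$, the vector $w_j$ is $\rho/\sqrt{1+\rho^2}$ times the $t$-th unit vector.

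### 2.2. Safe estimators

The risk of $\hat a$ is $R(a,\mu)=\mathrm E|\hat a-a|^2/T$. Full OLS has risk 1, and oracle OLS has risk $R_{\rm or}=\mathrm{tr}(I+M_S)^{-1}/T$. For $\varepsilon\in[0,1]$, an estimator is *$\varepsilon$-safe* if $R\le1+\varepsilon$ everywhere. It is *safe* if this holds with $\varepsilon=0$.

For $k\ge1$, $b\ge1$ and $\Lambda\ge2$, let $\Theta$ be the set of $(a,\mu)$ whose support $S=\{j:\mu_j\ne0\}$ satisfies

$$|S|\le k,\qquad \min_{j\in S}|\mu_j|\ge b,\qquad I+M_S\succeq\Lambda I .$$

We assume that $\Theta$ is non-empty. The best guaranteed gain is

$$\Gamma=\sup_{\hat a\ \varepsilon\text{-safe}}\ \inf_{\Theta}\,\{1-R(a,\mu)\}.$$

The oracle gains between $1/2$ and 1 on $\Theta$. Up to a factor 2, $\Gamma$ is therefore the fraction of the inflation that can be removed.

### 2.3. Crowding coefficient

Let

$$K(x)=\int_1^\infty e^{-\varepsilon t}\varphi_t(x)\,dt .$$

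For $\varepsilon=0$ and $T\ge3$, this is a smoothed Newtonian kernel, of order $(1+|x|)^{2-T}$.

**Definition 2.1.** The crowding coefficient of a finite non-empty set $\mathcal P\subset\mathbb R^T$ is $\lambda=e+\ell$, where $\ell$ is the largest eigenvalue of $(K(p-p'))_{p,p'\in\mathcal P}$. If $\varepsilon=0$ and $T\le2$, we set $\lambda=\infty$.

The additive constant ensures that $\log\lambda\ge1$. The largest crowding that $k$ confounders can create turns out to be of order

$$\Psi=e+\int_1^\infty e^{-\varepsilon t}\,t^{-T/2}\Big(1+\min\{k,\sqrt t/b\}\Big)^T dt.\tag{2.2}$$

Ratios below are read as zero when $\lambda$ or $\Psi$ is infinite.

## 3. Methodology

We use $Z$ to list the plausible adjustment sets, and then shrink $Y$ towards the corresponding estimates. Since $Y$ is independent of $Z$, safety can be checked with the list held fixed.

### 3.1. Candidate adjustment sets

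Call $S$ a *candidate* if $|S|\le k$, $I+M_S\succeq\Lambda I$, and

$$|Z_j-w_j^\top\tilde a_S|\le \frac b{8T}\ \ (j\notin S),\qquad |Z_j-w_j^\top\tilde a_S|\ge \frac b2\ \ (j\in S).$$

Similar agreement checks are used to find valid instrumental variables (Guo et al., 2018). The following count has no dependence on $J$.

**Proposition 3.1.** For every design:

1. distinct candidates satisfy $|\tilde a_S-\tilde a_{S'}|\ge3b/8$;
2. there are at most $e^T(1+k/T)^T$ candidates;
3. on $\Theta$, the true support is a candidate with probability at least $1-2Je^{-b^2/(256T^2)}$.

### 3.2. Shrinkage towards a list

Let $\mathcal P$ be finite and 1-separated, with $\lambda\le\bar\lambda<\infty$. Let $v$ be the positive unit eigenvector associated with $\ell$, and put

$$U(x)=\sum_{p\in\mathcal P}v_pK(x-p).\tag{3.1}$$

Adding $\nabla\log U(Y)$ to $Y$ is multiple shrinkage in the sense of Stein (1981) and George (1986). We add an oscillating term that concentrates the gain near the targets. Let $\xi$ be the difference of two independent uniform vectors on $[0,\omega]^T$, and define

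$$\chi(x)=\tfrac12\,\mathrm{Re}\,\mathrm E\Big[i\xi\,e^{-|\xi|^2/3}\int_0^1\varphi_{1/2}(x-is\xi)\,ds\Big],$$

where $\varphi_{1/2}$ is extended analytically. The estimator is

$$\delta(Y)=Y+\frac14\Big\{\nabla\log U(Y)+\frac{c_0\,\omega^T}{\bar\lambda}\sum_{p\in\mathcal P}\chi(Y-p)\Big\}.\tag{3.2}$$

**Proposition 3.2.** If $c_0=c_0(T)$ is small enough and $0<\omega^2\le(\log\bar\lambda)/(2T)$, then for every $a$,

$$\mathrm E|\delta(Y)-a|^2\le T+\varepsilon-c\,\frac{\omega^T}{\bar\lambda}\,\mathbf 1\Big\{\mathrm{dist}(a,\mathcal P)\le\min(2/\omega,\,2\sqrt T)\Big\}.$$

## 4. Risk analysis

We first treat known targets.

**Theorem 4.1.** Let $Y\sim N(a,I_T)$ and $\varepsilon\in[0,1]$. Let $\mathcal P$ be finite, non-empty and 1-separated. Write $r(a)=\mathrm E|\delta(Y)-a|^2$. Then

$$\sup_{\delta:\ \sup r\le T(1+\varepsilon)}\ \min_{p\in\mathcal P}\{T-r(p)\}\ \asymp\ \frac{(\log\lambda)^{T/2}}{\lambda}.$$

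If $\delta$ has an unbiased risk estimate that never exceeds $T(1+\varepsilon)$, then $\min_p\{T-r(p)\}\le C/\lambda$.

The last statement covers the estimators whose minimaxity follows from Stein's superharmonic condition.

The lower bound for treatment effects needs enough different sets of possible instruments. Say that a design is *$q$-spread* if it has exactly $k+T$ parents, and at least $q(k+T)^T$ sets $B$ of $T$ parents satisfy

$$\sigma_{\min}(W_B)\ge q,\qquad I+M_{S}\succeq\Lambda I\quad\text{for } S=\{\text{parents}\}\setminus B.$$

Here $\sigma_{\min}$ is the least singular value. The block design with $J=k+T$ and $\rho^2=\Lambda-1$ is $(2T)^{-T}$-spread, as one sees by taking one parent from each group.

**Theorem 4.2.** Let $T\ge1$ and $\varepsilon\in[0,1]$.

(a) For every design, if $b\ge C\sqrt{\log 2J}$, then
$$\Gamma\ge c\,\frac{\min\{\Lambda,\log\Psi\}^{T/2}}{\Psi}.$$

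(b) For every $q$-spread design,
$$\Gamma\le C_{q}\,\frac{(\log\Psi)^{T/2}}{\Psi},$$
where $C_q$ depends only on $T$ and $q$.

The bounds match when $\Lambda\ge\log\Psi$. For any $\Lambda\ge2$, when both apply, $\Gamma$ stays away from zero exactly when $\Psi$ stays bounded. If $\varepsilon=0$ and $T\ge3$, then $\Psi\asymp1+k^2b^{2-T}$, which gives (1.2).

The exponent has a geometric explanation. One value of $\mathrm EZ$ can be compatible with about $k^T$ points of $\Theta$, whose treatment effects fill a ball of radius about $kb$. The statistic $Y$ tells them apart easily. However, the integral of a safe estimator's gain over a ball is bounded by a multiple of its Newtonian capacity, here $(kb)^{T-2}$. Each point receives a share of order $b^{T-2}/k^2$. The link between risk and potential theory is due to Brown (1971), and the same scaling appears in the crushed ice problem (Rauch and Taylor, 1975).

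When $T$ is large, a safe estimator can remove nearly all of a large inflation. The next result is uniform in $T$.

**Theorem 4.3.** There are universal constants $c,C$ such that the following hold for $T\ge3$ and $\Lambda\ge4$, with $b_*=(1+k/T)^{2/(T-2)}$.

(a) For every design, if $b\ge C\max\{\sqrt T\,b_*,\ T\sqrt{T+\log J}\}$, some safe estimator satisfies
$$R\le\frac{\Lambda}{\Lambda-1}R_{\rm or}+Ce^{-cT}\quad\text{throughout }\Theta.$$

(b) Take the block design with equal groups, $J=k+T$ and $\rho^2=\Lambda-1$. If $1\le b\le c\,b_*/\sqrt T$, every safe estimator has $R>1/2$ at some point of $\Theta$.

## 5. Examples

### 5.1. Single treatment

For $T=1$, evaluating (2.2) gives

$$\Psi\asymp\varepsilon^{-1/2}\Big(1+\min\Big\{k,\frac1{b\sqrt\varepsilon}\Big\}\Big).$$

A constant gain therefore needs a constant worst-case loss, however strong the confounders are. The second factor is the cost of not knowing which covariates they are.

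### 5.2. Multiple treatments

Here (2.2) gives

$$\Psi\asymp\begin{cases}\log(e/\varepsilon)+k^2\log\{1+1/(\varepsilon k^2b^2)\},&T=2,\\[2pt] 1+\min\{k^2b^{2-T},\ \varepsilon^{-1}b^{-T}\},&T\ge3.\end{cases}$$

For $T\ge3$, under the conditions of Theorem 4.2, a constant gain is thus possible exactly when $b\gtrsim k^{2/(T-2)}$ or $\varepsilon\gtrsim b^{-T}$.

Consider the block design with $\rho=1$, the loading used in PRT's simulations. Suppose that each treatment has at least one instrument and that non-zero effects satisfy $|\beta_j|\ge1$. Then $\Lambda=2$, $k=J-T$ and $b=\sqrt{n/2}$. For fixed $T\ge3$ and $J\to\infty$, the best safe gain stays away from zero if and only if

$$\liminf\ n/J^{4/(T-2)}>0 .$$

For $T=3,4,5$ the required sample sizes are of order $J^4$, $J^2$ and $J^{4/3}$. For $T\ge6$ the condition follows from full rank. In all these cases, thresholding full OLS finds the true support except with probability $2Je^{-cn}$.

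### 5.3. Level of confounding

PRT organize their single-treatment experiments by the number of parents that are confounders. In the block design, it is their share that determines the threshold.

**Proposition 5.1.** Take the block design with $m$ parents per treatment and $b\ge C\sqrt{\log2J}$. For an integer $1\le m_0\le m$, let $k=J$ and $\Lambda=1+m_0\rho^2$, so that $\Theta$ requires at least $m_0$ instruments per treatment. Then both bounds of Theorem 4.2 hold with $m/m_0$ in place of $k$ in (2.2), with constants depending only on $T$.

Let $f=1-m_0/m$ be the largest share of confounders allowed. For $T\ge3$, the safe threshold is of order $(1-f)^{-2/(T-2)}$. The polynomial barrier is hence a feature of high confounding.

## 6. Discussion

Learning which covariates are confounders does not suffice to drop the instruments safely. For fixed $T\ge3$, there can be a polynomially wide range of effect sizes where selection is essentially perfect, yet no safe estimator guarantees a constant gain. Above that range such a gain is available in every design.

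The results have several limitations. The upper bounds use a known variance and $J+T\le n$, whereas the lower bounds remain valid when the variance is unknown. Safety refers to the joint loss, and not to each treatment separately. The least favourable configurations have effects ranging from $b$ to order $kb$ standard errors. When $\Lambda<\log\Psi$, the bounds in Theorem 4.2 differ by a logarithmic factor. Finally, we have not treated instruments that inflate only some treatment contrasts, for which the targets become affine subspaces.

# Supplementary material

## S1. Proof of Proposition 3.1

Take distinct candidates $S,S'$, labelled so that some $j$ lies in $S'\setminus S$. Put $x=\tilde a_S-\tilde a_{S'}$. Then

$$|w_j^\top x|\ge b/2-b/(8T)\ge3b/8.\tag{S1}$$

Since $|w_j|\le1$ by (2.1), part 1 follows.

For part 2, choose $B_S\subset S^c$ of size $T$ to maximize $|\det W_{B_S}|$. The maximum is positive because $M_S$ is invertible. By Cramer's rule, each $w_j$ with $j\notin S$ is a combination of the rows in $B_S$ with coefficients in $[-1,1]$.

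Suppose that $B_S\cap S'=\emptyset$. Then $|w_i^\top x|\le b/(4T)$ for every $i\in B_S$. Hence $|w_j^\top x|\le b/4$, contradicting (S1). So $B_S$ meets $S'$.

We finish with the random-subset argument of Tuza (1987); see also Clarkson and Shor (1989). Include each index in a set $\mathcal R$ independently with probability $T/(T+k)$. The events $\{B_S\subset\mathcal R,\ S\cap\mathcal R=\emptyset\}$ are disjoint across candidates. Each has probability at least

$$(1+k/T)^{-T}(1+T/k)^{-k}\ge e^{-T}(1+k/T)^{-T},$$

which proves part 2.

For the true support, $Z_j-w_j^\top\tilde a_S-\mu_j$ is centred normal. As $M_S\succeq I$, its standard deviation is at most $\Sigma_{jj}^{1/2}+|w_j|\le\sqrt2$. The support is a candidate if all these variables are at most $b/(8T)$ in absolute value. A union bound gives part 3. ∎

## S2. Auxiliary results

**Lemma S1.** If $\lambda<\infty$, then $\ell\asymp\lambda$, $|\nabla\log U|\le C$, and

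$$-\Delta U+2\varepsilon U=2e^{-\varepsilon}\sum_pv_p\varphi_1(\cdot-p),\tag{S2}$$

$$\ell v_pe^{-C|x-p|}\le U(x)\le \ell v_pe^{C|x-p|}\qquad(p\in\mathcal P).\tag{S3}$$

*Proof.* The first claim follows from $\ell\ge K(0)\ge c$. Identity (S2) follows from $\Delta\varphi_t=2\partial_t\varphi_t$ and integration by parts in $t$.

Next, $|\nabla K(x)|=\int_1^\infty e^{-\varepsilon t}(|x|/t)\varphi_t(x)\,dt$. The range $t\ge|x|/4$ contributes at most $4K(x)$. The remaining range is non-empty only if $|x|>4$, and contributes at most $|x|^2e^{-2|x|}$. In that case, integrating over $t\in[|x|,|x|+1]$ gives $K(x)\ge c|x|^{-T/2}e^{-3|x|/2}$.

Thus $|\nabla K|\le CK$, and so $|\nabla U|\le CU$. Since $U(p)=\ell v_p$, this gives (S3). ∎

**Lemma S2.** Let $\mathcal P$ have $N$ points, and let $k,b\ge1$ be real.

1. If $\mathcal P$ is $3b/8$-separated and $N\le e^T(1+k)^T$, then $\lambda\le C\Psi$.
2. If $N\ge q(1+k)^T$ and $\mathcal P$ lies in a ball of radius $(1+k)b/q$, then $\lambda\ge c_q\Psi$.
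3. For $\varepsilon>0$, we have $\varepsilon\Psi\le C(\sqrt\varepsilon+1/b)$.

*Proof.* Tile $\mathbb R^T$ by cubes of side $\sqrt t$.

In part 1, each cube holds at most $C(1+\sqrt t/b)^T$ points. Summing over the cubes,
$$\sum_p\varphi_t(x-p)\le Ct^{-T/2}\min\{N,(1+\sqrt t/b)^T\}.$$
Integrate in $t$ and bound $\ell$ by the largest row sum.

In part 2, the ball meets $n_t\le C_q\{1+(1+k)b/\sqrt t\}^T$ cubes. By Cauchy–Schwarz, at least $\max(N,N^2/n_t)$ ordered pairs share a cube. Hence
$$\frac1N\sum_{p,p'}\varphi_t(p-p')\ge c\,t^{-T/2}\max(1,N/n_t)\ge c_q\,t^{-T/2}\big(1+\min\{k,\sqrt t/b\}\big)^T.$$
Integrate in $t$ and bound $\ell$ below by the average row sum.

For part 3, the integrand in (2.2) is at most $2^{T-1}e^{-\varepsilon t}(t^{-1/2}+1/b)$. ∎

**Lemma S3.** Let $\delta(Y)$ have risk $r\le T(1+\varepsilon)$, and put $F=T(1+\varepsilon)-r\ge0$. For every $u$ in the Sobolev space $H^1(\mathbb R^T)$,

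$$\int Fu^2\le4\int|\nabla u|^2+T\varepsilon\int u^2.\tag{S4}$$

Moreover, $r$ extends to an entire function with

$$|r(x+i\nu)|\le\{r(x)+|\nu|^2\}\,e^{|\nu|^2/2}.\tag{S5}$$

*Proof.* For smooth, compactly supported $u$ with $\int u^2=1$, the van Trees inequality (Gill and Levit, 1995) states that
$$\int ru^2\ge \frac{T^2}{T+4\int|\nabla u|^2}.$$
The right side is at least $T-4\int|\nabla u|^2$, which gives (S4). It extends to $H^1$ by homogeneity and density, since $F$ is bounded.

For complex $\zeta$, set $r(\zeta)=\int\sum_t(\delta_t(y)-\zeta_t)^2\varphi_1(y-\zeta)\,dy$. At $\zeta=x+i\nu$, the modulus of the integrand is at most
$$(|\delta(y)-x|^2+|\nu|^2)\,\varphi_1(y-x)\,e^{|\nu|^2/2}.$$
Its integral is locally bounded, which proves both analyticity and (S5). ∎

## S3. Proof of Proposition 3.2

Write $\eta=c_0\omega^T/\bar\lambda$, $h_0=\nabla\log U$ and $h_1=\eta\sum_p\chi(\cdot-p)$. These fields are smooth and bounded, with bounded divergence. By Stein's identity, the gain of $Y+h(Y)$ is

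$$\mathcal G(h)=T-\mathrm E|Y+h(Y)-a|^2=\mathrm E[-2\,\mathrm{div}\,h-|h|^2].$$

In particular $\mathcal G(h/4)\ge\mathcal G(h)/4$. Since $\mathrm{div}\,h_0+|h_0|^2=\Delta U/U$,

$$\mathcal G(h_0+h_1)\ge \mathrm E[-2\Delta U/U]+\mathrm E[-2\,\mathrm{div}\,h_1]-2\mathrm E|h_1|^2.$$

We bound the three terms in turn.

First, (S2) and (S3) give, for some $c_1=c_1(T)>0$,
$$-2\Delta U(x)/U(x)\ge-4\varepsilon+\frac{c_1}{\bar\lambda}\sum_p\varphi_{1/2}(x-p).$$

Second, integrating the derivative in $s$,
$$-2\,\mathrm{div}\,\chi(x)=\mathrm{Re}\,\mathrm E\big[e^{-|\xi|^2/3}\{\varphi_{1/2}(x-i\xi)-\varphi_{1/2}(x)\}\big].$$
Convolution with $\varphi_1$ replaces $\varphi_{1/2}$ by $\varphi_{3/2}$, and $\varphi_{3/2}(x-i\xi)=\varphi_{3/2}(x)e^{2i\xi^\top x/3+|\xi|^2/3}$. Therefore
$$\varphi_1*(-2\,\mathrm{div}\,\chi)=\varphi_{3/2}\,\big(Q-\mathrm Ee^{-|\xi|^2/3}\big),\qquad Q(x)=\prod_{t=1}^T\Big\{\frac{\sin(\omega x_t/3)}{\omega x_t/3}\Big\}^2 .$$
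Here $Q\ge0$ is a Fejér kernel. The density of $\xi$ is at most $\omega^{-T}$, so $\eta\,\mathrm Ee^{-|\xi|^2/3}\le Cc_0/\bar\lambda$.

Third, $|\xi|^2\le T\omega^2$ gives $|\chi|\le C\omega e^{2T\omega^2/3}\varphi_{1/2}$. Separation gives $\sum_p\varphi_{1/2}(x-p)\le C$. Using the bound on $\omega$,
$$|h_1(x)|^2\le Cc_0^2\,\omega^{2T+2}\bar\lambda^{-4/3}\sum_p\varphi_{1/2}(x-p)\le\frac{Cc_0^2}{\bar\lambda}\sum_p\varphi_{1/2}(x-p).$$

Since $\mathrm E\varphi_{1/2}(Y-p)=\varphi_{3/2}(a-p)$, the three bounds combine to
$$\mathcal G(h_0+h_1)\ge-4\varepsilon+\sum_p\varphi_{3/2}(a-p)\Big\{\eta\,Q(a-p)+\frac{c_1-Cc_0-Cc_0^2}{\bar\lambda}\Big\}.$$

For small $c_0$ the last fraction is non-negative. Finally, $\varphi_{3/2}(x)Q(x)\ge c$ when $|x|\le\min(2/\omega,2\sqrt T)$. ∎

## S4. Proof of Theorem 4.1

*Upper bound on the gain.* We may assume $\varepsilon>0$. The case $\varepsilon=0$ follows by letting $\varepsilon\downarrow0$, since $\lambda$ then increases to its value at zero.

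We have $U\in H^1$ and $K*\varphi_1\le e^{\varepsilon}K$. By (S2),
$$\int(|\nabla U|^2+2\varepsilon U^2)=2e^{-\varepsilon}\sum_{p,p'}v_pv_{p'}(K*\varphi_1)(p-p')\le2\ell .$$
So (S4) gives $\int FU^2\le C\ell$.

By (S3), $U(x)^2\ge c\,\ell^2v_p^2e^{-2|x-p|^2}$ for each $p$. Multiply by $e^{-|x-p|^2}$ and sum over $p$. Since $\sum_pe^{-|x-p|^2}\le C$,
$$U(x)^2\ge c\,\ell^2\sum_pv_p^2e^{-3|x-p|^2}.$$
As $\sum_p v_p^2=1$, there is a target $p$ for which $H(x)=F(p+x)e^{-3|x|^2}$ satisfies

$$\int H\le C/\lambda.\tag{S6}$$

We pass from this integral to the value $H(0)$, as in Nikolskii's inequality. By (S5), the analytic extension of $H$ obeys $|H(x+i\nu)|\le Ce^{4|\nu|^2-3|x|^2}$. Shifting the contour by $\nu=-\xi/8$ bounds its Fourier transform: $|\hat H(\xi)|\le Ce^{-|\xi|^2/16}$. Since $H\ge0$, (S6) also gives $|\hat H|\le C/\lambda$. By Fourier inversion,

$$T-r(p)\le H(0)\le C\int\min\{\lambda^{-1},e^{-|\xi|^2/16}\}\,d\xi\le C\frac{(\log\lambda)^{T/2}}\lambda .$$

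*Bounded risk estimates.* If an unbiased risk estimate never exceeds $T(1+\varepsilon)$, then $F$ is the convolution of $\varphi_1$ with a non-negative function. Hence $F(p+x)+F(p-x)\ge2e^{-|x|^2/2}F(p)$. Now (S6) gives $F(p)\le C/\lambda$.

*Attainment.* If $\lambda=\infty$, take $\delta(Y)=Y$. Otherwise apply Proposition 3.2 with $\bar\lambda=\lambda$ and $\omega^2=(\log\lambda)/(2T)$. The gain at each target is at least $c(\log\lambda)^{T/2}/\lambda-\varepsilon$.

Lemma S2 with $b=8/3$ and $k=|\mathcal P|$ gives $\varepsilon\lambda\le C$. So $\varepsilon$ is at most half the first term once $\lambda$ exceeds a constant. For smaller $\lambda$ the same holds if $\varepsilon\le\varepsilon_0(T)$. For $\varepsilon>\varepsilon_0$, use the estimator built for $\varepsilon_0$; both crowding coefficients are then of order one. ∎

## S5. Proofs of Theorem 4.2 and Proposition 5.1

### S5.1. Theorem 4.2(a)

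If $\Psi=\infty$, use $Y$. Otherwise let $\mathcal P=\{\tilde a_S:S\text{ is a candidate}\}$. By Proposition 3.1 and Lemma S2, this set is 1-separated and has $\lambda\le\bar\lambda:=C\Psi$ whenever it is non-empty. Use (3.2) with
$$\omega^2=\min\{\Lambda,\log\bar\lambda\}/(2T),$$
and use $Y$ if the list is empty. Proposition 3.2, applied conditionally on $Z$, shows that this estimator is $\varepsilon$-safe.

Fix a point of $\Theta$ with support $S$. By Markov's inequality, with probability at least $3/4$,
$$|\tilde a_S-a|\le2\sqrt{T/(\Lambda-1)}\le\min(2/\omega,2\sqrt T).$$
By Proposition 3.1, $S$ is a candidate with probability at least $3/4$. Both events hold with probability at least $1/2$, so
$$T(1-R)\ge c\,\omega^T/\Psi-\varepsilon .$$

We have $\omega^2\ge1/(2T)$. By Lemma S2(3), $\varepsilon$ is at most half the first term when $b\ge C$ and $\varepsilon\le\varepsilon_0(T)$. For $\varepsilon>\varepsilon_0$, use the estimator built for $\varepsilon_0$, noting that $\Psi\asymp1$ on $[\varepsilon_0,1]$. ∎

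### S5.2. Theorem 4.2(b)

Put $L=2(k+T)b$. Draw $z_j$ independently and uniformly from $[-L,L]$ for the parents, and set $z_j=0$ for the other covariates. For each $B$ in the definition of a spread design, let $p_B=W_B^{-1}z_B$. Then $|p_B|\le\sqrt TL/q$.

Call $B$ *good* if $|z_j-w_j^\top p_B|\ge b$ for all $k$ parents outside $B$. Conditionally on $z_B$, this fails with probability at most $kb/L\le1/2$. We can therefore fix $z$ with at least $q(k+T)^T/2$ good sets. Let $\mathcal P$ consist of the corresponding points $p_B$.

For each $p\in\mathcal P$ we have $(p,z-Wp)\in\Theta$. If $B\ne B'$ are good and $j\in B\setminus B'$, then $|w_j^\top(p_B-p_{B'})|\ge b$. Thus the points are distinct and $b$-separated. Lemma S2(2), with a smaller constant in place of $q$, gives $\lambda\ge c_q\Psi$.

Consider the submodel $\{(a,z-Wa):a\in\mathbb R^T\}$. Along it, the law of $Z$ and of the residuals does not depend on $a$. Averaging an $\varepsilon$-safe $\hat a$ over these variables gives an estimator $\delta(Y)$. By Jensen's inequality,

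$$r(a)\le T\,R(a,z-Wa)\le T(1+\varepsilon).\tag{S7}$$

Theorem 4.1 now gives a point of $\Theta$ where
$$1-R\le C(\log\lambda)^{T/2}/\lambda\le C_q(\log\Psi)^{T/2}/\Psi.\qquad∎$$

### S5.3. Proposition 5.1

Suppose that two candidates both exclude some $j\in G_t$. Then $|w_j^\top(\tilde a_S-\tilde a_{S'})|\le b/4$. All rows in $G_t$ are equal, so (S1) shows that the candidates agree on $G_t$. The sets $G_t\setminus S$ are thus equal or disjoint, and each has at least $m_0$ elements. There are at most $(m/m_0)^T$ candidates, and Section S5.1 applies with this count.

Conversely, split each group into $g=\lfloor m/m_0\rfloor$ parts of size at least $m_0$. Set $z_j=bl$ on the $l$-th part, and let

$$\mathcal P=d\,\{1,\dots,g\}^T,\qquad d=b\sqrt{1+\rho^2}/\rho\in[b,\sqrt2\,b].\tag{S8}$$

Then $(p,z-Wp)\in\Theta$ for every $p\in\mathcal P$. Since $g\asymp1+m/m_0$, the claim follows from Lemma S2(2), (S7) and Theorem 4.1. ∎

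## S6. Proof of Theorem 4.3

All constants in this section are universal.

### S6.1. Part (a)

Condition on $Z$, and let $\mathcal P$ be the list of candidate estimates. If it is empty, use $Y$. Otherwise it has $N\le e^T(1+k/T)^T$ points and separation $d=3b/8$. Put
$$r_0=\sqrt{2T-4},\qquad V(x)=\sum_p|x-p|^{2-T}.$$
We glue a Gaussian cap into $V$ at each target. For one target, this is close to the positive-part rule studied by Berger (1982).

Fix $p$. By a volume comparison, its $i$-th nearest neighbour is at distance at least $d\,i^{1/T}/3$. The assumption on $b$ gives $d>2r_0$. For $|x-p|\le r_0$, it follows that
$$\sum_{p'\ne p}|x-p'|^{2-T}\le\Big(\frac6d\Big)^{T-2}\sum_{i\le N}i^{2/T-1}\le\Big(\frac6d\Big)^{T-2}\frac{e^2T}2\Big(1+\frac kT\Big)^2\le\frac12r_0^{2-T}.$$
The last step uses $b\ge C\sqrt T\,b_*$ and $(e^2T)^{1/(T-2)}\le3e^2$.

Let
$$g_p(x)=r_0^{2-T}\exp\{1/2+(r_0^2-|x-p|^2)/4\}.$$
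Define $f=\min(V,g_p)$ on the ball $|x-p|\le r_0$, and $f=V$ outside these disjoint balls. On the ball, $\Delta g_p=(|x-p|^2/4-T/2)g_p\le0$. On its boundary, $V\le\frac32r_0^{2-T}<g_p$. Hence $f$ is positive, locally Lipschitz and superharmonic on $\mathbb R^T$.

With $s=|x-p|$, the function $\log(g_ps^{T-2})$ has value $1/2$ and derivative zero at $s=r_0$. Its second derivative is at most $-1$ on $(0,r_0]$. So it is negative for $s<r_0-1$, and $f=g_p$ there.

The estimator $\hat a=Y+2\nabla\log f(Y)$ therefore equals $p$ whenever $|Y-p|<r_0-1$. Where $f=V$, all targets are at distance at least $r_0-1$. Consequently, almost everywhere,
$$|\hat a-Y|\le\max\{r_0,\ 2(T-2)/(r_0-1)\}\le C\sqrt T.$$

Superharmonicity gives $\int\nabla f\cdot\nabla\psi\ge0$ for compactly supported Lipschitz $\psi\ge0$. Apply this to cut-offs of $\varphi_1(\cdot-a)/f$. Since $\nabla\log f$ is bounded, passing to the limit gives
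$$\mathrm E\big[(Y-a)^\top\nabla\log f(Y)+|\nabla\log f(Y)|^2\big]\le0 .$$
This says that $\hat a$ is safe.

Now fix a point of $\Theta$ with support $S$. By Proposition 3.1, $S$ is a candidate except with probability $e^{-T}$. The vector $Y-\tilde a_S$ is centred normal with covariance at most $\frac43I$. Thus
$$\mathrm P(\hat a\ne\tilde a_S)\le e^{-T}+\mathrm P\{\chi^2_T\ge\tfrac34(r_0-1)^2\}\le Ce^{-cT}.$$

We also have $\mathrm E|\hat a-a|^4\le CT^2$. By Cauchy–Schwarz, $R\le\mathrm{tr}(M_S^{-1})/T+Ce^{-cT}$. The claim follows from $M_S^{-1}\preceq\frac\Lambda{\Lambda-1}(I+M_S)^{-1}$. ∎

### S6.2. Part (b)

Each group has $m=1+k/T$ parents. Take the grid (S8) with $g=m$. Suppose that a safe estimator has $R\le1/2$ on $\Theta$. By (S7), it yields $\delta(Y)$ with $F=T-r\ge0$ everywhere and $F\ge T/2$ on the grid.

Cauchy's estimate and (S5) give $|\nabla r|\le(T+1)e^{1/2}\le2.2\,T$. So $F\ge T/4$ on the cube of side $1/(5\sqrt T)$ centred at each grid point. These cubes are disjoint.

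Centre the coordinates at the middle of the grid and put $L=md$. Let $u(x)=\prod_t\cos\{\pi x_t/(2L)\}$ on $[-L,L]^T$, and zero elsewhere. Then $u^2\ge2^{-T}$ on the small cubes, and $\int|\nabla u|^2=\pi^2TL^{T-2}/4$. By (S4),

$$\frac T4\,m^T(10\sqrt T)^{-T}\le\pi^2T(md)^{T-2}.$$

Since $d\le\sqrt2\,b$, this forces $b\ge c'\,m^{2/(T-2)}/\sqrt T$ for a universal $c'>0$. Taking $c<c'$ gives a contradiction. ∎

## References

Armstrong, T. B., Kline, P. and Sun, L. (2024). Adapting to misspecification. arXiv:2305.14265.

Belloni, A., Chernozhukov, V. and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. *Rev. Econ. Stud.* 81, 608–650.

Berger, J. (1982). Bayesian robustness and the Stein effect. *J. Amer. Statist. Assoc.* 77, 358–368.

Bhagwat, P., Strawderman, W. E. and George, E. I. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.

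Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, 511–528. Academic Press.

Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. *Ann. Statist.* 12, 864–879.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 855–903.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 387–421.

George, E. I. (1986). Minimax multiple shrinkage estimation. *Ann. Statist.* 14, 188–205.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Green, E. J. and Strawderman, W. E. (1991). A James–Stein type estimator for combining unbiased and possibly biased estimators. *J. Amer. Statist. Assoc.* 86, 1001–1006.

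Guo, Z., Kang, H., Cai, T. T. and Small, D. S. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. *J. R. Stat. Soc. B* 80, 793–815.

Hansen, B. E. (2016). Efficient shrinkage in parametric models. *J. Econometrics* 190, 115–132.

Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* 23, 396–407.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* 142, 201–211.

Papaspiliopoulos, O., Rossell, D. and Torrens-Dinarès, M. (2021). Inference for multiple treatment effects using confounder importance learning. arXiv:2110.00314.

Rauch, J. and Taylor, M. (1975). Potential and scattering theory on wildly perturbed domains. *J. Funct. Anal.* 18, 27–59.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.

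Tuza, Z. (1987). Inequalities for two set systems with prescribed intersections. *Graphs Combin.* 3, 75–80.

Wang, C., Parmigiani, G. and Dominici, F. (2012). Bayesian effect estimation accounting for adjustment uncertainty. *Biometrics* 68, 661–671.
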